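\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mise}[1]{\mathrm{MISE}\big[#1\big]}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The price of the optimal kernel in density estimation\\ for directional-linear data}
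\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel density estimators on $\Omega_q\times\R^p$ are considered whose kernel depends on the directions through their scalar product and on the linear variables in an arbitrary way. The kernel with the least exact Mean Integrated Squared Error (MISE) is identified. For any $\eta>0$, a data-driven estimator is shown to have MISE at most $1+\eta$ times this minimum, plus a remainder of order $n^{-2t/(2t+d^*)}$, where $d^*=p(2q-1)/(q-1)$. This holds for $q\geq2$ and for bounded densities with $t>p/2$ derivatives in the linear variable, whose linear marginal lives on a cube and is bounded away from zero there. No smoothness in the direction is needed. The order of the remainder is optimal whatever the leading constant, and on the circle no remainder tending to zero is possible. When both variables have the same smoothness, the optimal kernel can be matched with an excess negligible against the usual rate if and only if $q\geq p+2$. A version of the estimator also attains the exact asymptotic minimax MISE over classes of finite mixtures of independent directional and linear components, at the purely directional rate, when the linear part is smooth enough.
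\end{abstract}

\section{Introduction}

Kernel smoothing of observations on the sphere $\Omega_q\subset\R^{q+1}$ goes back to \cite{Hall1987} and \cite{Bai1988}. For directions recorded together with a real variable, \cite{GCG2013} proposed the product of a directional and a linear kernel. They computed its MISE, asymptotically in general and exactly for mixtures of von Mises and normal densities. They left the selection of the two bandwidths open, and pointed to non-product kernels and to several linear variables as extensions. They also conjectured that each optimal bandwidth keeps the order it has in its marginal problem. Behind these issues lies one question: how small can the MISE of a directional-linear kernel estimator be made, and how much of that can be achieved from the data?\\

On the line, the best convolution kernel was found by \cite{Watson1963}. Data-driven procedures match, with leading constant one, the best bandwidth \citep{Stone1984} and the best blockwise constant or monotone Fourier multiplier \citep{Efromovich1985,Dalelane2005,Rigollet2006}. Finite families of estimators or kernels are treated by \cite{Rigollet2007} and \cite{Lerasle2016}, and bandwidth selection on the sphere by \cite{PhamNgoc2019}. None of these benchmarks lets the kernel vary freely with the location. In Euclidean space such a benchmark would be useless, since the kernel that ignores the observation and returns the true density has no error.\\

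The aim of this work is to show that directional-linear data are different. The benchmark is the best of \emph{all} the estimators
\begin{align}
\hat f_K(\bx,\bz)=\frac1n\sum_{i=1}^nK\big(\bx^T\bX_i,\bz,\bZ_i\big),\quad(\bx,\bz)\in\Omega_q\times\R^p,\label{eq:kde}
\end{align}
where $K$ is any measurable function, chosen with full knowledge of the density. Only equivariance under orthogonal maps of the sphere is imposed. The family contains product and non-product kernels of any order, bandwidth matrices for the linear part, bandwidths that vary with $\bz$ or with $\bZ_i$, and estimators that know the linear marginal or the linear components of a mixture.\\

For bounded densities on $\Omega_q\times[0,1]^p$ with $t>p/2$ derivatives in $\bz$ and a linear marginal bounded below, the price of matching this benchmark, up to a factor close to one, is determined here. For $q\geq2$ it is the nonparametric rate in the fractional dimension
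\[
d^*=p\Big(2+\frac1{q-1}\Big),
\]
which \emph{decreases} with the dimension of the sphere. The reason is that an equivariant kernel applies one and the same smoother in $\bz$ to all the spherical harmonics of degree $\ell$, whose number is of order $\ell^{q-1}$. They act as replicates, from which a smoother of dimension $D$ can be learned once $\ell^{q-1}$ is large compared with $D$. About $D^{q/(q-1)}$ harmonics are left, and each one costs $D/n$. If neighbouring degrees are required to share their smoother, the dimension becomes $2p$, now for every $q\geq1$.\\

Learning a matrix smoother from replicates is the idea of \cite{Efron1972}, and its use degree by degree on the sphere is familiar in cosmology \citep{Tegmark2003}. The closest oracle inequality appears to be that of \cite{Matsuda2024}, for a Gaussian sequence model with a fixed number of coordinates. The estimator below combines sample splitting, as in \cite{Rigollet2007}, with the rank penalty of \cite{Bunea2011}. Low-rank density estimation was explored by \cite{Song2013}, and \cite{Vandermeulen2021} and \cite{Chhor2024} obtained marginal rates in $\mathcal L_1$ for mixtures of products, up to logarithmic factors. Theorem \ref{th:mix} gives, for the MISE, the marginal rate without logarithms and with its exact constant.\\

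The remainder of the paper is arranged as follows. Section \ref{sec:back} derives the optimal kernel and defines the estimator. The oracle inequality and the matching lower bounds are stated in Section \ref{sec:main}. Section \ref{sec:mix} deals with mixtures and with the conjecture mentioned above, and Section \ref{sec:conc} collects some final comments. Technical lemmas and all the proofs are in the Appendix.

\section{Background on directional-linear kernels and their exact MISE}
\label{sec:back}

Let $(\bX_i,\bZ_i)$, $i=1,\ldots,n$, with $n\geq2$, be a random sample from a density $f$ on $\Omega_q\times\R^p$. Densities and norms refer to the product of the uniform probability $\sigma$ on $\Omega_q$ and the Lebesgue measure, and $\mise{\hat f}=\E\|\hat f-f\|^2$. The density of $\bZ$ is denoted by $v$, and the conditional density of $\bX$ by $u(\bx,\bz)=f(\bx,\bz)/v(\bz)$. In this section $f$ is square integrable and $v$ is bounded. For operators, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{\mathrm{op}}$ the operator norm.

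\subsection{The optimal kernel}

Let $\bY_\ell(\bx)\in\R^{N_\ell}$ list a real orthonormal basis of the spherical harmonics of degree $\ell$. Recall that $|\bY_\ell(\bx)|^2=N_\ell$ for all $\bx$ and that $N_\ell\sim2\ell^{q-1}/(q-1)!$. The estimators (\ref{eq:kde}) with finite MISE are those with
\[
K(\bx^T\by,\bz,\bz')=\sum_{\ell\geq0}a_\ell(\bz,\bz')\bY_\ell(\bx)^T\bY_\ell(\by),\qquad\sum_{\ell\geq0}N_\ell\iint a_\ell(\bz,\bz')^2v(\bz')\,d\bz\,d\bz'<\infty.
\]

Two kinds of partition of the degrees into blocks will be used. The partition $\cB_0$ consists of singletons. For $0<\delta\leq1$, $\cB_\delta$ consists of $\{0\}$ and the nonempty sets $\{\ell:(1+\delta)^j\leq\ell<(1+\delta)^{j+1}\}$, $j\geq0$. The benchmark is
\[
R_{n,\delta}(f)=\inf\Big\{\mise{\hat f_K}:\ a_\ell\text{ depends on $\ell$ only through its block in }\cB_\delta\Big\}.
\]
In particular, $R_{n,0}(f)$ is the infimum over all the estimators (\ref{eq:kde}).\\

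For a block $B$, let $\bY_B$ stack the vectors $\bY_\ell$, $\ell\in B$, and let $N_B$ be its length. Let $J:L^2(\R^p)\to L^2(v)$ be the natural map, and define
\[
T_B:L^2(v)\to\R^{N_B},\quad T_Bw=\E[\bY_B(\bX)w(\bZ)],\qquad F_B=T_BJ.
\]
The operators $F_B$ are the coefficients of $f$, and $\|f\|^2=\sum_B\|F_B\|^2$. Let $r_B\leq N_B$ be the rank of $T_B$. Let $\lambda_{Bk}$, $k\leq r_B$, be the positive eigenvalues of $T_B^*T_B$, with eigenfunctions $e_{Bk}$ orthonormal in $L^2(v)$, and put $\nu_{Bk}=\int e_{Bk}^2v^2$. By the Cauchy--Schwarz inequality, $\lambda_{Bk}\leq N_B$. Finally, a kernel is described by the operators $A_B:L^2(\R^p)\to L^2(v)$ given by $(A_B\psi)(\bz')=\int a_B(\bz,\bz')\psi(\bz)\,d\bz$.

\begin{prop}
\label{prop:exact}
The exact MISE of (\ref{eq:kde}) is
\begin{align}
\mise{\hat f_K}=\sum_B\Big\{\|T_BA_B-F_B\|^2+\frac1n\big(N_B\|A_B\|^2-\|T_BA_B\|^2\big)\Big\}.\label{eq:mise}
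\end{align}
It is minimized by $a_B(\bz,\bz')=v(\bz)\sum_k\varphi_{Bk}e_{Bk}(\bz)e_{Bk}(\bz')$, and
\begin{align}
R_{n,\delta}(f)=\sum_{B\in\cB_\delta}\sum_{k\leq r_B}\nu_{Bk}\lambda_{Bk}(1-\varphi_{Bk}),\qquad\varphi_{Bk}=\frac{n\lambda_{Bk}}{(n-1)\lambda_{Bk}+N_B}\in(0,1].\label{eq:oracle}
\end{align}
\end{prop}

Pooling the degrees costs little in comparison with the usual product kernel.

\begin{prop}
\label{prop:pool}
Let $\hat f_K$ use the product of a von Mises kernel and a normal kernel, with any bandwidths. Then $R_{n,\delta}(f)\leq(1+C\delta)\big(\mise{\hat f_K}+\|f\|^2/n\big)$, where $C$ depends only on $q$.
\end{prop}

\subsection{A data-driven estimator}

Fix a partition $\cB_\delta$, a number $0<\eps\leq1/4$, an integer $\kappa\geq1$ and a cube $I\subset\R^p$ of side at least one. For $j\geq0$, divide $I$ into $2^{jp}$ equal subcubes. Let $V_D$ be the space of functions that vanish outside $I$ and are, on each subcube, polynomials of degree less than $\kappa$ in every variable. Its dimension is $D=(\kappa2^j)^p$. These spaces are nested. If the vector $\boldsymbol\psi_D$ lists an orthonormal basis of $V_D$, the usual bound on Legendre polynomials gives $|\boldsymbol\psi_D(\bz)|^2\leq\kappa^pD$. Put
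\[
\cD=\big\{D=(\kappa2^j)^p:\ \log^2n\leq D\leq\eps^2n^{1/3}\big\},\qquad\tau_{B,D}=\frac{\eps^{-3}D+\eps^2N_B}{n}.
\]

Split the sample into a first part of size $n_1=n-n_2$ and a second part of size $n_2=\lceil\eps n\rceil$. Let $\hat{\mathbf F}^{(1)}_{B,D}$ and $\hat{\mathbf F}^{(2)}_{B,D}$ be the averages of the $N_B\times D$ matrices $\bY_B(\bX_i)\boldsymbol\psi_D(\bZ_i)^T$ over the two parts. For each block with $N_B\leq n^2$, proceed as follows.
\begin{enumerate}
\item For every $D\in\cD$, project the columns of $\hat{\mathbf F}^{(2)}_{B,D}$ onto the column space $U_{B,D}$ of $\hat{\mathbf F}^{(1)}_{B,D}$. Let $\hat s_1,\hat s_2,\ldots$ be the singular values of the result.
\item Replace by zero the singular values with $\hat s_k^2\leq\tau_{B,D}$, which gives a matrix $\hat{\mathbf G}_{B,D}$.
\item Let $\hat D_B$ be the smallest $D\in\cD$ that maximizes $\sum_k(\hat s_k^2-\tau_{B,D})_+$.
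\end{enumerate}
The estimator is
\begin{align}
\tilde f(\bx,\bz)=\sum_{B:\,N_B\leq n^2}\bY_B(\bx)^T\,\hat{\mathbf G}_{B,\hat D_B}\,\boldsymbol\psi_{\hat D_B}(\bz).\label{eq:est}
\end{align}
The first step is the essential one. Every kernel estimator with weights in $V_D$, computed from the first subsample, has its coefficients in $U_{B,D}$. This space has dimension at most $D$, however large $N_B$ may be, so a small second subsample suffices to choose among all those kernels.

\section{Main results}
\label{sec:main}

The following conditions will be used, where $M\geq2$ and $t>0$ are constants. The H\"older norm of order $t$ is the sum of the supremum norms of the derivatives of order at most $\lceil t\rceil-1$ and of the H\"older constants, with exponent $t-\lceil t\rceil+1$, of the highest ones.

\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*}]
\item The marginal and conditional densities satisfy $v\leq M$ and $u\leq M$.\label{A1}
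\item The density $v$ vanishes outside $[0,1]^p$ and is at least $1/M$ on $[0,1]^p$. The map $\bz\mapsto f(\cdot,\bz)$, from $[0,1]^p$ to $L^2(\sigma)$, has H\"older norm of order $t$ at most $M$.\label{A2}
\item Either $\delta=0$ and $q\geq2$, or $1/n\leq\delta\leq1$ and $q\geq1$.\label{A3}
\end{enumerate}

The first result holds on the whole of $\Omega_q\times\R^p$ and assumes no smoothness. Let $\Pi_D$ and $P_D$ be the orthogonal projections onto $V_D$ in $L^2(\R^p)$ and in $L^2(v)$, acting on the variable $\bz$, and put
\[
b_D^2(f)=\|f-\Pi_Df\|^2+\iint(u-P_Du)^2v\,d\bz\,d\sigma,\qquad W_{n,\delta}(f)=\sum_{B\in\cB_\delta}\sum_{k\leq r_B}\min\Big(\lambda_{Bk},\frac{N_B}n\Big).
\]
The second quantity is an unweighted analogue of (\ref{eq:oracle}).

\begin{theo}
\label{th:oracle}
There are $\eps_0,C>0$, depending only on $M$, $\kappa$ and $p$, with the following property. Under conditions \ref{A1} and \ref{A3}, for every $\eps\leq\eps_0$ and every $D\in\cD$,
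\[
\mise{\tilde f}\leq(1+C\eps)R_{n,\delta}(f)+C\eps W_{n,\delta}(f)+\frac C\eps\,b_D^2(f)+\frac{CD}{\eps^3n}\sum_{B:\,N_B<\eps^{-5}D}r_B.
\]
\end{theo}

Let $\cF_t$ be the class of densities that satisfy \ref{A1} and \ref{A2}. Its members may be arbitrarily rough in the direction. Define
\[
d^*=p(1+\zeta),\qquad\zeta=\frac q{q-1}\ \text{ if }\delta=0\text{ and }q\geq2,\qquad\zeta=1\ \text{ if }\delta>0.
\]
The next theorem is the central result. Infima over $\hat f$ run over all estimators, and the constants depend neither on $n$ nor on $f$ or $\eps$.

\begin{theo}
\label{th:price}
Fix $t>p/2$ and $\delta\in[0,1]$. In parts (i) and (ii), assume that $q\geq2$ if $\delta=0$.
\begin{enumerate}[label=(\roman*)]
\item Let $I=[0,1]^p$ and $\kappa\geq t$. For all large $n$, all $\eps\in[1/\log n,\eps_0]$ and all $f\in\cF_t$,
\[
\mise{\tilde f}\leq(1+C\eps)R_{n,\delta}(f)+C\eps^{-13}\,n^{-\frac{2t}{2t+d^*}}.
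\]
\item For every $\Gamma\geq1$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat f}\sup_{f\in\cF_t}\Big\{\mise{\hat f}-\Gamma R_{n,\delta}(f)\Big\}\geq c\,n^{-\frac{2t}{2t+d^*}}.
\]
\item If $q=1$ and $\delta=0$, then for every $\Gamma\geq1$ the left-hand side in (ii) has a positive lower limit.
\end{enumerate}
\end{theo}

The estimator uses $t$ only through the upper bound $\kappa$. For fixed $\eps$, the remainders in (i) and (ii) have the same order, with no logarithmic gap. For $\eps=1/\log n$ the leading constant tends to one and $M$ need not be known. Also, the square integrable densities on $\Omega_q\times[0,1]^p$ form a closed convex set, so projecting $\tilde f$ onto it gives a genuine density that satisfies (i).\\

When the two variables are equally smooth, the usual rate is $\rho_n=n^{-2t/(2t+p+q)}$. Comparing it with the price gives a threshold in the dimension. Let $\cF_t^{\,\mathrm{iso}}=\{f\in\cF_t:\sum_\ell\ell^{2t}\|F_\ell\|^2\leq M^2\}$.

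\begin{coro}
\label{cor:dim}
Fix $t>p/2$ and $\delta\in[0,1]$. Estimators satisfying
\[
\sup_{f\in\cF_t^{\,\mathrm{iso}}}\Big\{\mise{\hat f}-R_{n,\delta}(f)\Big\}_+=o(\rho_n)
\]
exist if and only if $q\geq p+2$ when $\delta=0$, and if and only if $q\geq p+1$ when $\delta>0$. In those cases $\tilde f$ is such an estimator, with $I=[0,1]^p$, $\kappa\geq t$ and $\eps=1/\log n$.
\end{coro}

With one linear variable, the best of all the kernels (\ref{eq:kde}) can therefore be matched from $q=3$ onwards, and the best pooled kernel from $q=2$ onwards. For maximal risks, even equivariance can be dropped.

\begin{coro}
\label{cor:linear}
Let $q\geq2$, $\delta=0$, $p/2<t\leq\kappa$, $I=[0,1]^p$ and $\eps=1/\log n$. For all large $n$, simultaneously for every class $\mathcal G\subset\cF_t$ invariant under orthogonal maps of $\Omega_q$,
\[
\sup_{f\in\mathcal G}\mise{\tilde f}\leq\Big(1+\frac C{\log n}\Big)\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\mathcal G}\mise{\hat f}+C(\log n)^{13}\,n^{-\frac{2t}{2t+d^*}}.
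\]
Here a linear estimator is any estimator $n^{-1}\sum_iK(\bx,\bz,\bX_i,\bZ_i)$ with $K$ measurable.
\end{coro}

\section{Exact minimax MISE for mixture distributions}
\label{sec:mix}

For $p=1$ and $q>1$, \cite{GCG2013} conjectured that the bandwidths minimizing the asymptotic MISE of the product kernel satisfy $h=\mathcal O(n^{-1/(4+q)})$ and $g=\mathcal O(n^{-1/5})$.

\begin{rem}
In this form the conjecture fails. The criterion is of order $n^{-4/(5+q)}$ at $h=g=n^{-1/(5+q)}$. Under the conjectured bounds its variance term, of order $(nh^qg)^{-1}$, is at least of the larger order $n^{1/5-4/(4+q)}$.
\end{rem}

The underlying idea, that the linear variable should not slow down the directional problem, is nevertheless correct for mixtures of independent components. Fix an integer $r\geq1$, positive numbers $s,t,Q,\Lambda,b$ and $M\geq2$, and let $I_n=[-\log n,\log n]^p$. Let $\mathcal M_n$ be the class of densities
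\[
f(\bx,\bz)=v(\bz)\sum_{j=1}^r\pi_j(\bz)u_j(\bx),\qquad\pi_j\geq0,\quad\sum_{j=1}^r\pi_j=1,
\]
that satisfy the following conditions.
\begin{enumerate}[label=\textbf{M\arabic*}.,ref=\textbf{M\arabic*}]
\item Each $u_j$ is a directional density with $u_j\leq M$ and $\sum_\ell\ell^{2s}\big|\int\bY_\ell u_j\,d\sigma\big|^2\leq Q^2$.\label{M1}
\item The density $v$ is at most $\Lambda$ and has mass at most $1/n$ outside $I_n$. On $I_n$, the H\"older norms of order $t$ of $v,\pi_1,\ldots,\pi_r$ are at most $(\log n)^b$.\label{M2}
\end{enumerate}
Any fixed mixture of von Mises-normal products belongs to $\mathcal M_n$ for suitable constants and large $n$. The components need not be separated, or even identifiable. Define
\begin{align}
L_n=\Big[\frac{(q-1)!\,(s+q)(2s+q)Q^2}{2s}\,\frac nr\Big]^{\frac1{2s+q}},\qquad\Phi_n=\frac{2s}{q!\,(s+q)}\,\frac rn\,L_n^q.\label{eq:pinsker}
\end{align}

\begin{theo}
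\label{th:mix}
If $t\geq p$ and $t/p>s/q$, then
\[
\inf_{\hat f}\sup_{f\in\mathcal M_n}\mise{\hat f}\ \sim\ \sup_{f\in\mathcal M_n}\mise{\tilde f}\ \sim\ \Lambda\,\Phi_n,
\]
where $\tilde f$ uses $I=I_n$, $\kappa\geq t$ and $\eps=\delta=1/\log n$. It does not depend on $r$, $s$, $Q$, $\Lambda$, $M$ or $b$.
\end{theo}

The quantity $\Phi_n$, of order $n^{-2s/(2s+q)}$, is the bound of \cite{Pinsker1980} for the purely directional problem with $n/r$ observations (see \cite{Klemela1999} for the white noise model on the sphere). The linear variable enters only through the scale factor $\Lambda$. For $p=1$ and $s=t=2$, the hypothesis of the theorem is precisely $q>1$, and the rate is $n^{-4/(4+q)}$ instead of the $n^{-4/(5+q)}$ of the product kernel.

\section{Conclusions}
\label{sec:conc}

The choice of bandwidths for directional-linear data is part of a larger problem, the choice of the whole kernel. Under conditions \ref{A1} and \ref{A2} with $t>p/2$, the order of the price of that choice has been determined for all $q$ and $p$. It is governed by the multiplicities of the spherical harmonics, which is why the circle is the hardest case and why the price falls as $q$ grows.\\

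Some limitations should be noted. The sharp remainder has been obtained for a linear marginal bounded below on a cube. Otherwise Theorem \ref{th:oracle} carries the additional term $\eps W_{n,\delta}$, which is negligible for the mixtures of Section \ref{sec:mix}, and the exact price has not been determined. The minimax constant on the boundary $t/p=s/q$, which contains circular-linear data with equal smoothness, is not given either. Finally, the thresholds in (\ref{eq:est}) were chosen to keep the proofs short. They are very conservative and would have to be calibrated before any practical use.

\appendix

\section{Some technical lemmas}

Lemma \ref{lem:blocks} counts harmonics. Lemmas \ref{lem:noise} and \ref{lem:pen} control the second subsample, and Lemma \ref{lem:lower} supplies the lower bounds. They are proved in Appendix \ref{app:lemmas}.

\begin{lem}
\label{lem:blocks}
\begin{enumerate}[label=(\alph*)]
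\item If $w_\ell\geq0$ is nonincreasing, then $\sum_{B\in\cB_\delta}N_Bw_{\min B}^2\leq(1+C\delta)\sum_\ell N_\ell w_\ell^2$, where $C$ depends only on $q$.
\item Unless $q=1$ and $\delta=0$, $\sum_{B:N_B<x}N_B\leq Cx^\zeta$ for $x\geq1$, where $C$ depends only on $q$ and $\delta$.
\item Under \ref{A3}, the blocks with $N_B\leq n^2$ contain only degrees $\ell\leq4n^3$.
\end{enumerate}
\end{lem}

An $N_B\times D$ matrix is identified, through the basis $\boldsymbol\psi_D$, with an operator from $L^2(\R^p)$ to $\R^{N_B}$ that vanishes on $V_D^\perp$. Let $\cV_{B,D}$ be the space of such operators with range in $U_{B,D}$. These spaces increase with $D$. The orthogonal projection $\cP_{B,D}$ onto $\cV_{B,D}$ composes an operator with $\Pi_D$ and with the projection onto $U_{B,D}$, so it does not increase ranks. Assume that $\cD$ is not empty, and put $\hat G_B=\hat{\mathbf G}_{B,\hat D_B}$, $\hat F_B=\hat{\mathbf F}^{(2)}_{B,\max\cD}$ and $\Xi_B=\hat F_B-F_B$. Let $\mathcal E$ be the event
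\[
\|\cP_{B,D}\Xi_B\|_{\mathrm{op}}^2\leq\eps\tau_{B,D}/6\quad\text{for all $D\in\cD$ and all $B$ with $N_B\leq n^2$}.
\]

\begin{lem}
\label{lem:noise}
Under \ref{A1} and \ref{A3}, if $\eps\leq\eps_0=\min\{1/(576M^2),1/(1728\kappa^p)\}$, then $\mathbb P(\mathcal E^c)\leq10n^4e^{-\log^2n}$.
\end{lem}

\begin{lem}
\label{lem:pen}
On $\mathcal E$, for every $B$ with $N_B\leq n^2$, every $D\in\cD$ and every $G\in\cV_{B,D}$,
\[
(1-\eps)\|\hat G_B-F_B\|^2\leq(1+\eps)\|G-F_B\|^2+2\tau_{B,D}\rank G.
\]
\end{lem}

The lower bounds rest on the van Trees inequality \citep{Gill1995}, in the following form. Let a real parameter have a compactly supported $C^1$ prior density with Fisher information $I_1$. Let the density of the data be $C^1$ in the parameter, with Fisher information at most $I_2$. Then every estimator has Bayes mean squared error at least $1/(I_1+I_2)$.

\begin{lem}
\label{lem:lower}
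Fix $\eta\in(0,1/4)$, $\gamma>0$ and a symmetric, compactly supported $C^1$ density with variance one and Fisher information $I_0<\infty$. Let $\xi_{ji}$ be independent with this density. For each $n$, let $v$ be a density on $\R^p$, and let $\pi_1,\ldots,\pi_k\geq0$ satisfy $\sum_j\pi_j\leq1$, with $k\leq n$. Let $Y_1,\ldots,Y_H$ be all the basis harmonics with degrees in some subinterval of $[1,n]$, and let $s_i>0$ satisfy $H\max_is_i^2=\mathcal O(n^{-\gamma})$. Put
\[
\theta_{ji}=s_i\xi_{ji},\qquad g_j=\sum_{i=1}^H\theta_{ji}Y_i,\qquad f_\theta(\bx,\bz)=v(\bz)\Big(1+\sum_{j=1}^k\pi_j(\bz)g_j(\bx)\Big).
\]
Let $\Theta_0$ be a subset of the support of $\theta$ with probability $1-\mathcal O(n^{-3})$, and let $\Theta$ be the part of $\Theta_0$ where $\max_j\|g_j\|_\infty\leq\eta$. Then, for a sample of size $n$ from $f_\theta$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E|\hat\theta-\theta|^2\geq\sum_{j,i}\Big(\frac{n\int v\pi_j^2}{1-4\eta}+\frac{I_0}{s_i^2}\Big)^{-1}-\mathcal O(n^{-2}).
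\]
\end{lem}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The coefficient of $\hat f_K$ in the block $B$ is the average of the independent operators $\psi\mapsto\bY_B(\bX_i)(A_B\psi)(\bZ_i)$. Each has mean $T_BA_B$ and, because $|\bY_B|^2=N_B$, expected squared norm $N_B\|A_B\|^2$. This gives (\ref{eq:mise}).

Drop the index $B$. Put $\alpha_k=A^*e_k$, and let $A_\perp$ be the part of $A$ with range orthogonal to all the $e_k$. As $J^*e_k=ve_k$, the term of (\ref{eq:mise}) equals
\begin{align}
\sum_k\Big\{\lambda_k\|\alpha_k-ve_k\|^2+\frac{N-\lambda_k}n\|\alpha_k\|^2\Big\}+\frac Nn\|A_\perp\|^2.\label{eq:diag}
\end{align}
It is minimized by $A_\perp=0$ and $\alpha_k=\varphi_kve_k$, with value $\sum_k\nu_k\lambda_k(1-\varphi_k)$. Both this value and $\|TA\|^2$ are at most $\sum_k\nu_k\lambda_k=\|F\|^2$. Hence $\sum_BN_B\|A_B\|^2\leq(n+1)\|f\|^2$, and the minimizers do define a kernel.
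\end{proof}

Two consequences of (\ref{eq:oracle}) will be needed. Since $\lambda\leq N$, the denominator of $\lambda(1-\varphi)=\lambda(N-\lambda)/((n-1)\lambda+N)$ lies between $n\lambda$ and $n\lambda+N$. Therefore
\begin{align}
\frac12\min\Big(\lambda,\frac Nn\Big)-\frac\lambda n\leq\lambda(1-\varphi)\leq\min\Big(\lambda,\frac Nn\Big).\label{eq:rho}
\end{align}
Also, the block $\{0\}$ has $r_B=N_B=\lambda_{B1}=1$, so it contributes nothing to $R_{n,\delta}$.

\begin{proof}[Proof of Proposition \ref{prop:pool}]
Here $A_\ell=w_\ell JS$, where $S$ is the convolution with a normal density. The numbers $w_\ell=\mathcal I_{\ell+(q-1)/2}(h^{-2})/\mathcal I_{(q-1)/2}(h^{-2})$ are ratios of modified Bessel functions, which lie in $[0,1]$ and decrease with $\ell$. Replace $w_\ell$ by $w_{\min B}\geq w_\ell$ for $\ell\in B$. The Fourier multiplier of $S$ lies in $[0,1]$, so the squared bias $\|w_\ell F_\ell S-F_\ell\|^2$ does not increase. By Lemma \ref{lem:blocks}(a), $\sum_\ell N_\ell\|A_\ell\|^2$ grows by a factor of at most $1+C\delta$. Finally, the negative terms of (\ref{eq:mise}) for the original kernel add up to at most $\|f\|^2/n$ in absolute value.
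\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Take $\eps_0$ from Lemma \ref{lem:noise}. As $\cD$ is not empty, $n\geq\eps^{-6}$, and so $n/n_1\leq1+4\eps$. Note also that $\|f\|^2\leq M^2$. The optimal kernel will be replaced by one of small rank acting within $V_D$, to which Lemma \ref{lem:pen} applies.\\

Fix a block and drop its index. Let $R$ and $W$ be its contributions to $R_{n,\delta}$ and $W_{n,\delta}$. Define
\[
A\psi=\sum_{k:\,\lambda_k>\eps N/n}\varphi_k\Big(\int\psi e_kv\Big)e_k,
\]
and let $k_0$ be the number of terms in the sum. Then $\|A\|_{\mathrm{op}}^2\leq\|J\|_{\mathrm{op}}^2\leq M$. The omitted indices have $\varphi_k\leq n\lambda_k/N\leq\eps$, so each contributes $\nu_k\lambda_k\leq\nu_k\lambda_k(1-\varphi_k)/(1-\eps)$ to (\ref{eq:diag}). Since $\|TA\|\leq\|F\|$, it follows that
\begin{align}
\|TA-F\|^2+\frac Nn\|A\|^2\leq\frac R{1-\eps}+\frac{\|F\|^2}n.\label{eq:trunc}
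\end{align}

Put $A'=P_DA\Pi_D$, regarded as an operator with values in $V_D$ by a linear choice of representatives. Let $G$ be the operator $\psi\mapsto n_1^{-1}\sum_{i\leq n_1}\bY_B(\bX_i)(A'\psi)(\bZ_i)$, computed from the first subsample. Then $G\in\cV_{B,D}$ and $\rank G\leq k_0$. Its variance is at most $N\|A'\|^2/n_1\leq N\|A\|^2/n_1$. Its bias is
\[
TA'-F=(TA-F)\Pi_D-(T-TP_D)A\Pi_D-(F-F\Pi_D),
\]
where the last term is orthogonal to the other two. Hence, by (\ref{eq:trunc}),
\begin{align}
\E\|G-F\|^2&\leq(1+\eps)\|TA-F\|^2+\frac N{n_1}\|A\|^2+(1+\eps^{-1})M\|T-TP_D\|^2+\|F-F\Pi_D\|^2\nonumber\\
&\leq(1+C\eps)R+\frac Cn\|F\|^2+\frac C\eps\big(\|T-TP_D\|^2+\|F-F\Pi_D\|^2\big).\label{eq:G}
\end{align}
By Parseval's identity in $\bx$, the last bracket adds up to $b_D^2(f)$ over all the blocks.\\

The penalty is bounded next. By definition, $k_0\eps N/n\leq W$ and $k_0\leq r_B$. If $N\geq\eps^{-5}D$, then $\tau_{B,D}\leq2\eps^2N/n$, and otherwise $\tau_{B,D}\leq2\eps^{-3}D/n$. Thus
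\begin{align}
k_0\tau_{B,D}\leq2\eps W+\frac{2D}{\eps^3n}\,r_B\,\mathbf 1\{N<\eps^{-5}D\}.\label{eq:penalty}
\end{align}

For a block with $N>n^2$, the coefficient of $\tilde f$ is $\hat G_B=0$. In this case $\lambda_k\leq\|T\|^2\leq\iint u^2v\,d\bz\,d\sigma\leq M\leq\eps N/n$, so $G=0$ too, and the inequality of Lemma \ref{lem:pen} holds trivially. Add that inequality over all the blocks, take expectations, and use (\ref{eq:G}) and (\ref{eq:penalty}). This bounds $\E[\|\tilde f-f\|^2\mathbf 1_{\mathcal E}]$ by the expression in the statement plus $C/n$.\\

Finally, $\|\hat G_B\|^2\leq\|\hat F_B\|^2\leq\kappa^pN_Bn$ always holds. By Lemma \ref{lem:blocks}(c), $\|\tilde f-f\|^2\leq Cn^6$, so by Lemma \ref{lem:noise} the event $\mathcal E^c$ contributes at most $C/n$. These terms $C/n$ are absorbed by the last sum in the statement, which contains the block $\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:price}]
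\textit{Part (i).} Under \ref{A2}, $\nu_{Bk}\geq1/M$. Hence (\ref{eq:oracle}) and (\ref{eq:rho}) give
\[
W_{n,\delta}(f)\leq2M\big(R_{n,\delta}(f)+\|f\|^2/n\big).
\]
The function $v=\int f\,d\sigma$ is H\"older of order $t$ and bounded below, so $\bz\mapsto u(\cdot,\bz)$ has H\"older norm at most $C$. Taylor polynomials on the subcubes, with coefficients in $L^2(\sigma)$, then give $b_D^2(f)\leq CD^{-2t/p}$. By Theorem \ref{th:oracle}, Lemma \ref{lem:blocks}(b) and $\zeta\leq2$,
\[
\mise{\tilde f}\leq(1+C\eps)R_{n,\delta}(f)+C\eps^{-13}\big(D^{-2t/p}+D^{1+\zeta}/n\big).
\]
Choose $D$ of order $n^{p/(2t+d^*)}$. It belongs to $\cD$ for large $n$ because $2t+d^*>3p$.\\

\textit{Part (ii).} Fix a smooth nonzero function $\pi$ with values in $[0,1]$ and compact support in $(0,1)^p$, and let $\gamma_0=\int\pi^2\leq1$. For an integer $m$, let $\pi_1,\ldots,\pi_k$, with $k=m^p$, be the functions $\pi(m\bz-\mathbf j)$, $\mathbf j\in\{0,\ldots,m-1\}^p$. They have disjoint supports and $\int\pi_j^2=\gamma_0/k$. Given $0<\beta\leq p\zeta/q$ and constants $a,a'\in(0,1)$ to be chosen, put
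\[
m=\big\lfloor a'n^{1/(2t+p+q\beta)}\big\rfloor,\qquad L=\lfloor am^\beta\rfloor.
\]
Apply Lemma \ref{lem:lower} with $v=1$ on $[0,1]^p$, the degrees $1,\ldots,L$, $s_i^2=k/n$, $\eta=1/8$ and $\Theta_0$ the whole support. Here $H$ is of order $L^q$, and $Hk/n$ is of order $n^{-2t/(2t+p+q\beta)}$.

The H\"older norm of $\bz\mapsto f_\theta(\cdot,\bz)-1$ is at most $Cm^t(Hk/n)^{1/2}$. This is at most one if $a'$ is small, whatever $a$ is. Then $f_\theta\in\cF_t$ for every $\theta\in\Theta$.

The functions $\pi_jY_i$ are orthogonal, with squared norm $\gamma_0/k$. Projecting any estimator $\hat f$ onto them gives an estimator $\hat\theta$ with $\|\hat f-f_\theta\|^2\geq(\gamma_0/k)|\hat\theta-\theta|^2$. Each of the $kH$ terms in Lemma \ref{lem:lower} is at least $k/((2+I_0)n)$. Hence, for large $n$,
\[
\sup_{\theta\in\Theta}\mise{\hat f}\geq c_1Hk/n,
\]
where $c_1>0$ does not depend on $a$.

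On the other hand, only the blocks that meet $[1,L]$ contribute to $R_{n,\delta}(f_\theta)$, and they lie in $[1,2L]$. Their sizes add up to at most $CH$, and each is at most $CL^{q/\zeta}$. Since $\nu_{Bk}=1$ and $r_B\leq N_B$, (\ref{eq:rho}) gives
\[
R_{n,\delta}(f_\theta)\leq\sum_{B\cap[1,L]\neq\emptyset}\frac{N_B^2}n\leq\frac{CHL^{q/\zeta}}n\leq Ca^{q/\zeta}\,\frac{Hk}n.
\]
Choose $a$ so small that $\Gamma Ca^{q/\zeta}\leq c_1/2$. Then
\begin{align}
\sup_{\theta\in\Theta}\Big\{\mise{\hat f}-\Gamma R_{n,\delta}(f_\theta)\Big\}\geq c\,n^{-\frac{2t}{2t+p+q\beta}}.\label{eq:beta}
\end{align}
The choice $\beta=p\zeta/q$ proves (ii).\\

\textit{Part (iii).} Keep the functions $\pi_j$, now with $m$ fixed. Choose $a=a(m)\leq1/2$ so small that the densities below belong to $\cF_t$, and let $H=\lceil na^2/k\rceil$. In the angular coordinate $\vartheta$, let $\chi_i$ equal $\sin(H\vartheta)$ on $[2\pi(i-1)/H,2\pi i/H)$ and zero elsewhere, for $i=1,\ldots,H$. Consider
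\[
f_\xi=1+a\sum_{j,i}\xi_{ji}\pi_j\chi_i,\qquad|\xi_{ji}|\leq1,
\]
and give the $\xi_{ji}$ independent priors with a fixed $C^1$ density supported on $[-1,1]$ and information $I_1<\infty$. The functions $a\pi_j\chi_i$ are orthogonal, with squared norm $a^2\gamma_0/(2kH)$. As $f_\xi\geq1/2$, the information about each $\xi_{ji}$ is at most $na^2\gamma_0/(kH)\leq1$. By the van Trees inequality, the maximal MISE of any estimator is at least $a^2\gamma_0/(2+2I_1)$.

Each $f_\xi$ is Lipschitz in $\vartheta$ with constant $aH$, and $r_\ell\leq N_\ell=2$ for $\ell\geq1$. By (\ref{eq:rho}),
\[
R_{n,0}(f_\xi)\leq\frac{4L}n+\sum_{\ell>L}\|F_\ell\|^2\leq\frac{4L}n+\frac{a^2H^2}{L^2}.
\]
For $L=\lceil Hk^{1/2}\rceil$ and large $n$, this is at most $6a^2k^{-1/2}$. It suffices to fix $m$ so large that $6\Gamma k^{-1/2}<\gamma_0/(2+2I_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
Leave aside at first the case $q=1$, $\delta=0$. The stated conditions on $q$ are then equivalent to $p\zeta<q$, that is, to $d^*<p+q$. In (\ref{eq:mise}), take $A_B=J\Pi_D$ if $\min B\leq L$ and $A_B=0$ otherwise. On $\cF_t^{\,\mathrm{iso}}$ this gives
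\[
R_{n,\delta}(f)\leq C\big(L^{-2t}+D^{-2t/p}+L^qD/n\big),
\]
which is $\mathcal O(\rho_n)$ when $L$ and $D^{1/p}$ are of order $n^{1/(2t+p+q)}$. If $d^*<p+q$, Theorem \ref{th:price}(i) with $\eps=1/\log n$ shows that the excess of $\tilde f$ is at most $o(\rho_n)$.

If $p\zeta\geq q$, then $\beta=1$ is allowed in (\ref{eq:beta}). The densities used there satisfy $\sum_\ell\ell^{2t}\|F_\ell\|^2\leq Cm^{2t}Hk/n\leq1$ for small $a'$. So they lie in $\cF_t^{\,\mathrm{iso}}$, and every estimator has maximal excess at least $c\rho_n$. The case $q=1$, $\delta=0$ follows from the case $q=1$, $\delta=1$, because $R_{n,0}\leq R_{n,1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Let $K$ have finite maximal MISE over $\mathcal G$, and let $f\in\mathcal G$. For an orthogonal matrix $\mathbf O$, the kernel $K(\mathbf O\bx,\bz,\mathbf O\by,\bz')$ has at $f$ the MISE that $K$ has at the image of $f$ under $\mathbf O$, which lies in $\mathcal G$. In particular, these kernels are bounded in mean square, uniformly in $\mathbf O$. Their average over the Haar measure depends on the directions only through $\bx^T\by$. The MISE is convex in the kernel, so $R_{n,0}(f)$ is at most the maximal MISE of $K$. Now apply Theorem \ref{th:price}(i).
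\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mix}]
Write $L=L_n$ and $w_\ell=(1-(\ell/L)^s)_+$. From $N_\ell\sim2\ell^{q-1}/(q-1)!$ and (\ref{eq:pinsker}), Riemann sums give
\begin{align}
\frac rn\sum_\ell N_\ell w_\ell\sim\Phi_n,\qquad\frac rn\sum_\ell N_\ell w_\ell(1-w_\ell)\sim Q^2L^{-2s}.\label{eq:riemann}
\end{align}

\textit{Upper bound.} Let $f\in\mathcal M_n$. Condition \ref{A1} holds with the constant $\max(M,\Lambda)$, and $r_B\leq r$ for every block. Since $u(\cdot,\bz)$ is a convex combination of the $u_j$, condition \ref{M1} gives
\[
\sum_\ell\ell^{2s}\|T_\ell\|^2\leq Q^2,\qquad\sum_\ell\ell^{2s}\|F_\ell\|^2\leq\Lambda Q^2.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\R^p)$ onto the span of $v\pi_1,\ldots,v\pi_r$. Then $F_B\Pi=F_B$ and $\|J\Pi\|^2\leq r\Lambda$. Take $A_B=w_{\min B}J\Pi$ in (\ref{eq:mise}). By Lemma \ref{lem:blocks}(a) and (\ref{eq:riemann}),
\[
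R_{n,\delta}(f)\leq\Lambda Q^2L^{-2s}+(1+C\delta)\frac{r\Lambda}n\sum_\ell N_\ell w_\ell^2=(1+o(1))\Lambda\Phi_n.
\]
Separating the blocks with $\min B\leq L$ from the others gives $W_{n,\delta}(f)\leq CrL^q/n+Q^2L^{-2s}=\mathcal O(\Phi_n)$.

Let $D$ be the largest element of $\cD$ not exceeding $n^{p/(2t+p)}/\log^2n$. It is of that order, because $t\geq p$. By \ref{M2} and Taylor's theorem, $b_D^2(f)\leq(\log n)^CD^{-2t/p}+C/n$, where $C/n$ accounts for the complement of $I_n$. By Lemma \ref{lem:blocks}(c), only $\mathcal O(\log^2n)$ blocks have $N_B<\eps^{-5}D$. The last two terms of Theorem \ref{th:oracle} are therefore at most $(\log n)^Cn^{-2t/(2t+p)}$, which is $o(\Phi_n)$ because $t/p>s/q$. Thus $\mise{\tilde f}\leq(1+o(1))\Lambda\Phi_n$, uniformly on $\mathcal M_n$.\\

\textit{Lower bound.} Fix $\eta\in(0,1/4)$. Let $v$ be a sum of $r$ smooth functions with disjoint compact supports, values in $[0,\Lambda]$ and mass $1/r$ each. Choose the $j$-th one equal to $\Lambda$ on a set $E_j$ of volume $(1-\eta)/(r\Lambda)$. Let $\pi_1,\ldots,\pi_r$ be a smooth partition of unity with bounded derivatives, with $\pi_j=1$ on the $j$-th support. Condition \ref{M2} holds for large $n$, and $\int v\pi_j^2=1/r$.

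Apply Lemma \ref{lem:lower} with a prior having $I_0\leq1+\eta$, obtained by smooth truncation and rescaling of the normal density. Use the degrees $\eta L\leq\ell<L$ and, for a harmonic of degree $\ell$,
\[
s_i^2=(1-\eta)\,\frac rn\,\frac{w_\ell}{1-w_\ell}.
\]
Then $H\max_is_i^2=\mathcal O(\Phi_n)$. Put $u_j=1+g_j$, and let $\Theta_0$ be the set where all the $u_j$ satisfy the Sobolev constraint in \ref{M1}. The sum in that constraint has $H$ independent terms of size $\mathcal O(1/H)$. Since $\ell^{2s}=L^{2s}(1-w_\ell)^2$, its mean is at most $(1-\eta+o(1))Q^2$ by (\ref{eq:riemann}). By Hoeffding's inequality, $\Theta_0$ has probability at least $1-re^{-cH}$. Moreover, $f_\theta\in\mathcal M_n$ for $\theta\in\Theta$.

On $\Omega_q\times E_j$, $f_\theta=\Lambda u_j$. Given $\hat f$, let $\hat\theta_{ji}$ be the coefficient of $Y_i$ in the average of $\hat f/\Lambda$ over $\bz\in E_j$. By Bessel's inequality, $\|\hat f-f_\theta\|^2\geq(1-\eta)(\Lambda/r)|\hat\theta-\theta|^2$. Each term of degree $\ell$ in Lemma \ref{lem:lower} is at least $(1-4\eta)rw_\ell/n$, because $(1+\eta)/(1-\eta)\leq1/(1-4\eta)$. Therefore
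\[
\inf_{\hat f}\sup_{f\in\mathcal M_n}\mise{\hat f}\geq(1-\eta)(1-4\eta)\,\Lambda\,\frac rn\sum_{\ell\geq\eta L}N_\ell w_\ell-\mathcal O(n^{-2}).
\]
The degrees below $\eta L$ account for a fraction $\mathcal O(\eta^q)+o(1)$ of the first sum in (\ref{eq:riemann}). Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proofs of the technical lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
(a) If $w_\ell$ does not tend to zero, both sides are infinite. Otherwise $w_\ell^2$ is a nonnegative combination of indicators $\mathbf 1\{\ell\leq L\}$, so it suffices to treat one of them. The left-hand side then exceeds $\sum_{\ell\leq L}N_\ell$ by at most $\sum_{L<\ell\leq(1+\delta)L}N_\ell\leq C\delta L^q$, while $\sum_{\ell\leq L}N_\ell\geq cL^q$.

(b) For $\delta=0$, this follows from $N_\ell$ being of order $\ell^{q-1}$. For $\delta>0$, the block of a degree $\ell\geq1$ has at least $\delta\ell/2-1$ elements, all of them at least $\ell/2$. So its size is at least $c\delta\ell^q$ when $\ell\geq4/\delta$. The blocks with $N_B<x$ thus contain only degrees with $\ell^q\leq C(x/\delta+\delta^{-q})$.

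(c) For $\delta=0$ and $q\geq2$, $N_\ell\geq\ell$. For $\delta\geq1/n$, the count in (b) gives $\ell\leq2n(n^2+1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Condition on the first subsample, so that $U_{B,D}$ is a fixed space of dimension at most $D$. For unit vectors $\mathbf a\in U_{B,D}$ and $\psi\in V_D$, the number $\mathbf a^T\Xi_B\psi$ is a centred average of $n_2$ independent copies of $\mathbf a^T\bY_B(\bX)\psi(\bZ)$. This variable is bounded by $(\kappa^pN_BD)^{1/2}$, and its second moment is at most $M^2$ because $f\leq M^2$. By Bernstein's inequality, with probability at least $1-2e^{-6D}$,
\[
|\mathbf a^T\Xi_B\psi|\leq\Big(\frac{12M^2D}{n_2}\Big)^{1/2}+\frac{6D(\kappa^pN_BD)^{1/2}}{n_2}.
\]
The two unit spheres have $1/4$-nets with at most $9^D$ points each, and the operator norm is at most twice the maximum over these nets. Hence, with probability at least $1-2e^{-D}$,
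\[
\|\cP_{B,D}\Xi_B\|_{\mathrm{op}}^2\leq\frac{96M^2D}{\eps n}+\frac{288\kappa^pN_BD^3}{\eps^2n^2}\leq\frac\eps6\,\tau_{B,D},
\]
where $D^3\leq\eps^6n$ and $\eps\leq\eps_0$ have been used. By Lemma \ref{lem:blocks}(c) there are at most $5n^4$ pairs $(B,D)$, and $D\geq\log^2n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
Drop the index $B$. By the Eckart--Young theorem, $(\hat D,\hat G)$ minimizes $\|G\|^2-2\langle G,\hat F\rangle+\tau_D\rank G$ over $D\in\cD$ and $G\in\cV_D$. Therefore
\begin{align}
\|\hat G-F\|^2\leq\|G-F\|^2+2\langle\hat G-G,\Xi\rangle+\tau_D\rank G-\tau_{\hat D}\rank\hat G.\label{eq:basic}
\end{align}
Label the two operators as $G_1\in\cV_{D_1}$ and $G_2\in\cV_{D_2}$, with $D_1\leq D_2$ and ranks $k_1$ and $k_2$. Their difference $\Delta=G_2-G_1$ is the orthogonal sum of $\cP_{D_1}\Delta\in\cV_{D_1}$, of rank at most $k_1+k_2$, and $G_2-\cP_{D_1}G_2\in\cV_{D_2}$, of rank at most $2k_2$. An operator $S\in\cV_{D'}$ satisfies $|\langle S,\Xi\rangle|\leq(\rank S)^{1/2}\|S\|\,\|\cP_{D'}\Xi\|_{\mathrm{op}}$. On $\mathcal E$, the Cauchy--Schwarz inequality then gives
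\[
\langle\Delta,\Xi\rangle^2\leq\frac\eps6\|\Delta\|^2\big((k_1+k_2)\tau_{D_1}+2k_2\tau_{D_2}\big)\leq\frac\eps2\|\Delta\|^2\big(k_1\tau_{D_1}+k_2\tau_{D_2}\big).
\]
Hence $2|\langle\Delta,\Xi\rangle|\leq\frac\eps2\|\Delta\|^2+k_1\tau_{D_1}+k_2\tau_{D_2}$. Insert this in (\ref{eq:basic}) and use $\|\Delta\|^2\leq2\|\hat G-F\|^2+2\|G-F\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Since $\sum_iY_i(\bx)^2=H$, Hoeffding's inequality gives $\mathbb P(|g_j(\bx)|>\eta/2)\leq2\exp(-cn^\gamma)$ for every $\bx$ and $j$. On each great circle, $g_j$ is a trigonometric polynomial of degree at most $n$, so its derivative is at most $n\|g_j\|_\infty$. Thus $\|g_j\|_\infty$ is at most twice the maximum of $|g_j|$ over a $1/(2n)$-net of $\Omega_q$, which may be taken with $\mathcal O(n^q)$ points. It follows that $\Theta$ has probability $1-\mathcal O(n^{-3})$.

Outside $\Theta$ the function $f_\theta$ may be negative, so the model is modified there. Let $\Psi$ be smooth, with $|\Psi|\leq2\eta$, $|\Psi'|\leq1$ and $\Psi(y)=y$ for $|y|\leq\eta$. Replace $g_j$ by $\bar g_j=\Psi(g_j)-\int\Psi(g_j)\,d\sigma$. This gives, for every $\theta$, a density $\bar f_\theta\geq(1-4\eta)v$, which equals $f_\theta$ on $\Theta$. The derivative $\partial\bar g_j/\partial\theta_{ji}$ is the centred version of $\Psi'(g_j)Y_i$, so its norm in $L^2(\sigma)$ is at most one. The information about $\theta_{ji}$ in the sample is therefore at most $n\int v\pi_j^2/(1-4\eta)$. Apply the van Trees inequality to each coordinate, conditionally on the others. It shows that the Bayes risk in the modified model is at least the sum in the statement.

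Finally, $\hat\theta$ may be projected onto the smallest box containing the support of $\theta$, without increasing its error. Then $|\hat\theta-\theta|^2\leq CkH\max_is_i^2=\mathcal O(n)$, so the complement of $\Theta$ contributes $\mathcal O(n^{-2})$ to the Bayes risk.
\end{proof}

\end{document}
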